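\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\smallskip}

\title{Non-Hermitian Random Matrices with an Arbitrary\\ Group of Unitarily Implemented Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the spaces of complex matrices defined by an arbitrary family of relations $uh^{\#}u^{-1}=\lambda h$, where $u$ is unitary, $\lambda$ is any phase, and $h^\#$ is $h$, $h^T$, $h^\dagger$ or $h^*$. The symmetries need not commute or have order two. Every such space is assembled from minimal ones. If $m$ phases occur with $h^\#=h$, the minimal spaces form exactly 16 classes for each odd $m$, 28 for each even $m$, and 17 for $m=\infty$. The 38 Bernard--LeClair classes are the 16 with $m=1$ and 22 of the 28 with $m=2$. We give normal forms and complete invariants for the minimal spaces in every dimension. Non-unitary $u$ give nothing new up to similarity, provided the commutant of the space is semisimple.
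\end{abstract}

Dyson's threefold way \cite{Dyson} starts from an arbitrary symmetry group and shows that the hermitian matrices compatible with it break into blocks of three kinds. The ten Altland--Zirnbauer classes \cite{AZ} were put on the same footing in \cite{HHZ}. For non-hermitian matrices the standard list is due to Bernard and LeClair \cite{BL}. They take commuting, unitarily implemented involutions which act on $h$ with a sign, and they treat minimal classes only. Explicit matrices were worked out in \cite{Magnea}. After a correction of the count the list has 38 entries \cite{BL,KSUS,ZL}, or 54 if $h$ and $ih$ are distinguished \cite{AGU,Shiozaki}, and it is the framework of current reviews \cite{KR,SRD}. The most general formulation we know, that of Shiozaki, admits any finite group but is carried out for signs only. He observes that other roots of unity are possible and leaves them aside \cite[Sec.~2.3.3]{Shiozaki}.

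A real spectrum forces the factors to be signs, but a complex spectrum does not. Other phases occur in $n$-partite lattices \cite{MD} and in the block matrices which linearize matrix products \cite{BJW}. In this note we classify the ensembles for arbitrary phases and arbitrary groups. We also prove that the list has no repetitions, which requires finding all the accidental symmetries in low dimension.

Our normal forms use an idea from Lie theory. The eigenspaces of one periodic automorphism of a classical Lie algebra \cite{Vinberg} are described by cyclic quivers with involution \cite{DW,Yun}. The closest result is that of Yang and Yun \cite{YY}, who extend this description to a semilinear automorphism of finite order; see also \cite{EKR} for gradings of real algebras with involution. Many of the individual spaces below are therefore familiar in that setting. What we add is that they exhaust the possibilities for arbitrary families of symmetries, the exact number of classes, and the exact conditions under which two of the spaces are equivalent.

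\section{Which rules are kept?}

As in \cite{BL}, three things have to be fixed: the symmetries, the equivalences and the measures.

\head{(i) The symmetries.}
A {\it symmetry} of a set of complex $N\times N$ matrices $h$ is a relation $uh^\#u^{-1}=\lambda h$ which all of them satisfy, with $u$ invertible and $\lambda\in\C^\times$. There are four {\it types}:
\begin{equation}\label{sym}
\begin{aligned}
P&:\ uhu^{-1}=\lambda h, &\qquad C&:\ uh^Tu^{-1}=\lambda h,\\
Q&:\ uh^\dagger u^{-1}=\lambda h, &\qquad K&:\ uh^*u^{-1}=\lambda h.
\end{aligned}
\end{equation}
We call $\lambda$ the {\it factor} and $(\lambda,\#)$ the {\it label}. The type is part of the data, also for $N=1$. An {\it ensemble} $E$ is the real vector space of solutions of some family of such relations. It is {\it unitarily implemented} if the family can be chosen with all $u$ unitary and all $|\lambda|=1$.

No other real-linear transformation moves the eigenvalues by a fixed non-constant rule:

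\begin{lemma}
Let $N\geq2$ and let $S$ be a real-linear map of $M_N(\C)$. Suppose there is a non-constant function $f$ such that $S(h)$ has eigenvalues $f(z_1),\dots,f(z_N)$ whenever $h$ has eigenvalues $z_1,\dots,z_N$, counted with multiplicity. Then $S(h)=\lambda^{-1}uh^\#u^{-1}$ for some $u,\lambda,\#$.
\end{lemma}

\begin{proof}
Since $Nf(z)=\Tr S(z{\bf 1})$, we have $f(z)=az+b\bar z$. Hence
\[
\Tr S(h)^2=a^2\Tr h^2+b^2\,\overline{\Tr h^2}+2ab\textstyle\sum_i|z_i|^2 .
\]
For $h=\left(\begin{smallmatrix}0&1\\t&0\end{smallmatrix}\right)\oplus0$ with $t$ real, the last sum is $2|t|$. All other terms are polynomial in $t$, so $ab=0$. After composing $S$ with a scalar, and possibly with complex conjugation, we may assume $f(z)=z$. Polarization gives $\Tr S(h)S(h')=\Tr hh'$. Thus $S$ is bijective, and $\Tr\,(S(ih)-iS(h))S(h')=0$ shows that it is complex linear. By the theorem of Marcus and Moyls \cite{MM}, a complex-linear map preserving the eigenvalues of every matrix is $h\mapsto uhu^{-1}$ or $h\mapsto uh^Tu^{-1}$.
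\end{proof}

\head{(ii) The equivalences.}
Two ensembles are {\it equivalent} if $E'=e^{i\theta}vEv^{-1}$ with $v$ unitary. An ensemble is {\it minimal} if it is non-zero, is unitarily implemented, and commutes with no unitary matrix other than scalars.

To a symmetry with unitary $u$ we attach an operator $U$. It is $u$ for types $P,Q$, and the antiunitary map $x\mapsto u\bar x$ for types $C,K$. Then (\ref{sym}) reads
\begin{equation}\label{op}
UhU^{-1}=\lambda h\quad(P,K),\qquad\qquad Uh^\dagger U^{-1}=\lambda h\quad(C,Q).
\end{equation}
{\it All} the labelled operators with $|\lambda|=1$ which satisfy (\ref{op}) on $E$ form a compact group $G$. Labels multiply as $(\lambda,\#)(\lambda',\#')=(\lambda\lambda'^{\#},\#\#')$, where $\lambda'$ is viewed as a $1\times1$ matrix. The labels of $G$ form a closed subgroup $\Gamma$ of $O(2)\times\Z_2$. If $E$ is minimal, the kernel of $G\to\Gamma$ is the group $U(1)$ of scalars.

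Two minimal ensembles are in the same {\it class} if, after one of them is multiplied by a phase, their groups are related by a continuous isomorphism which preserves the labels and fixes the scalars. This is the notion used in \cite{BL}: a class is a group together with the signs in its defining relations.

Let $G_P$ be the subgroup of elements of type $P$. Its factors are either the $m$-th roots of unity, or all phases, in which case we put $m=\infty$. We call $m$ the {\it order}.

\head{(iii) The measures.}
Each ensemble carries the probability measure proportional to $\exp(-\Tr hh^\dagger)\,dh$. Equivalences preserve it. In the normal forms below it makes the freely chosen blocks independent gaussian matrices.

\begin{theorem}\label{main}
\begin{itemize}
\item[(a)] The minimal ensembles of order $m$ form exactly $16$ classes if $m$ is odd, $28$ if $m$ is even, and $17$ if $m=\infty$.
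\item[(b)] Up to equivalence, the minimal ensembles are exactly the non-exceptional chains of Section~\ref{chains}. Theorem~\ref{inv} gives their complete invariants.
\item[(c)] Every unitarily implemented ensemble is unitarily conjugate to a direct sum of independent minimal ensembles and zero blocks, each repeated as in eq.~(\ref{sum}).
\item[(d)] Every ensemble whose commutant in $M_N(\C)$ is a semisimple algebra is similar to a unitarily implemented one.
\end{itemize}
\end{theorem}

\section{Intrinsic count of the classes.}\label{count}

In this section $E$ is minimal, and we show that the numbers in Theorem~\ref{main}(a) are upper bounds.

First let $m$ be finite, and put $\zeta=e^{2\pi i/m}$ and $\xi=e^{\pi i/m}$. The factors of each type present in $G$ form a coset of $\langle\zeta\rangle$. An element of type $C$ with factor $\lambda$ has a square of type $P$ with factor $\lambda^2$. So the coset of type $C$ contains $1$ or $\xi$. Replacing $E$ by $e^{i\theta}E$ multiplies the factors of types $Q$ and $K$ by $e^{-2i\theta}$. We use this to put $1$ in the coset of type $Q$, or in that of type $K$ if $Q$ is absent. Any two of the types $C,Q,K$ produce the third. This leaves seven possibilities for $\Gamma$, one for each row of the next two tables. A subscript on a generator is its factor.

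Read modulo scalars, the relations of a row are a presentation of $\Gamma$, which is cyclic, dihedral, or the product of such a group with $\Z_2$. The class is therefore determined by the scalars appearing in the relations. Whenever a power of an antiunitary operator is a scalar, it commutes with that operator and so equals $\pm1$.

\head{Without reality conditions.}
\begin{center}
\begin{tabular}{llcc}
\hline
Generators & Relations & $m$ odd & $m$ even\\
\hline
$p_\zeta$ & $p^m=1$ & 1 & 1\\
$p_\zeta,\ c_1$ & $p^m=1,\ c^2=\pm1,\ cpc^{-1}\in\{p,\zeta p\}$ & 2 & 4\\
$c_\xi$ & $c^{2m}=\pm1$ & 2 & 2\\
\hline
\end{tabular}
\end{center}
We obtain $p^m=1$ by rescaling $p$. In the second row $cpc^{-1}=\alpha p$ with $\alpha^m=1$. Replacing $p$ by $\zeta p$ divides $\alpha$ by $\zeta^2$. So we can arrange $\alpha\in\{1,\zeta\}$, and $\alpha=1$ if $m$ is odd.

\head{With reality conditions.}
\begin{center}
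\begin{tabular}{llcc}
\hline
Generators & Relations & $m$ odd & $m$ even\\
\hline
$q_1,\ q'_\zeta$ & $q^2=q'^2=1,\ (q'q)^m=\pm1$ & 1 & 2\\
$k_1,\ k'_\zeta$ & $k^2=\pm1,\ k'^2=\pm1,\ (k'k)^m=1$ & 2 & 3\\
$q_1,\ k_\xi$ & $q^2=1,\ k^2=\pm1,\ (kq)^{2m}=\pm1$ & 4 & 4\\
$q_1,\ q'_\zeta,\ c_1$ & $q^2=q'^2=1,\ (q'q)^m=\pm1,$ & &\\
 & $c^2=\pm1,\ (cq)^2=\pm1,\ (cq')^2=\pm1$ & 4 & 12\\
\hline
\end{tabular}
\end{center}
Rescaling gives $q^2=q'^2=1$ and $(k'k)^m=1$. The scalar $(q'q)^m$ is a sign because conjugation by $q$ inverts it.

For odd $m$, the substitution $q'\to-q'$ removes that sign. Moreover $k$ and $k'$ then have conjugate labels, so $k^2=k'^2$. In the same way $(cq)^2=(cq')^2$.

For even $m$, replace the pair $(k,k')$ by $(k',k'kk'^{-1})$. Its factors are $(\zeta,\zeta^2)$, and multiplying $E$ by a phase returns them to $(1,\zeta)$. This exchanges the signs $k^2$ and $k'^2$, so only their unordered pair matters. The same substitution for $(q,q')$ exchanges $(cq)^2$ and $(cq')^2$, which leaves $2\cdot2\cdot3=12$ cases in the last row.

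The two tables add up to 16 for odd $m$ and 28 for even $m$.

\head{With a continuous symmetry.}
If $m=\infty$, then $G_P$ is a compact connected Lie group of dimension two. It is thus a torus, and the circle of scalars splits off. So there is a hermitian $L$ with integer eigenvalues such that $e^{i\theta L}\in G_P$ has factor $e^{i\theta}$. For each other type present, choose an element $c$, $q$ or $k$ with factor $1$. Its square is a scalar. Comparing labels gives
\begin{equation}\label{L}
cLc^{-1}=a-L,\qquad qLq^{-1}=a'-L,\qquad kLk^{-1}=L+d,
\end{equation}
with $a,a',d$ integers. Since $k^2$ is a scalar, $d=0$. Consequently $a=a'$ when both occur. Shifting $L$ by an integer brings this number to $0$ or $1$. The remaining data are the signs of the squares of antiunitary elements. We get one case if only $P$ occurs, four with $C$, two with $Q$ and two with $K$. If all types occur, $a$, $c^2$ and $(cq)^2$ give eight. The total is 17.

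\section{Explicit realizations as chains.}\label{chains}

\head{The list.}
Let $\D$ be $\R$, $\C$ or $\HH$. Quaternion matrices are written as complex matrices of twice the size. We use seven conditions $B^\tau=\epsilon B$ on a square matrix over $\D$:
\[
(\tau,\epsilon)=(\dagger,\pm)\ \text{ over $\R$ or $\HH$},\qquad
(\tau,\epsilon)=(T,\pm)\text{ or }(\dagger,+)\ \text{ over $\C$}.
\]
A {\it cap} is a matrix obeying one of them. It is {\it free} if it ranges over all solutions, and {\it rigid} if it is one fixed unitary solution. This makes 14 {\it kinds} of caps. The {\it signature} of a rigid $(\dagger,+)$ cap is the unordered pair of multiplicities of its eigenvalues $\pm1$.

Take $r\geq0$ and sizes $n_0,\dots,n_r\geq1$. Let $X_i$ range over all $n_i\times n_{i-1}$ matrices over $\D$, and let $A$ and $B$ be caps over $\D$ of sizes $n_0$ and $n_r$. Write
\[
X=(X_1,\dots,X_r),\qquad X^*=(X_1^*,\dots,X_r^*),\qquad X^\tau=(X_r^\tau,\dots,X_1^\tau).
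\]
Consider the following words, where $f$ is the number of free caps among $A,B$.

\begin{center}
\small
\begin{tabular}{cllcccc}
\hline
 & Word & Conditions & $m$ & odd & even & $\infty$\\
\hline
(a) & $X$ & $n_r=n_0$ & $r$ & 3 & 3 & \\
(b) & $X,X^*$ & $n_r=n_0$, $\D=\C$ & $2r$ & & 1 & \\
(c) & $A,X,B,X^\tau$ & $\tau_A=\tau_B=\tau$ & $2r+f$ & 13 & 20 & \\
(d) & $A,X,B,X^T,A^*,X^*,B^*,X^\dagger$ & $\tau_A=\dagger$, $\tau_B=T$, $\D=\C$ & $4r+2f$ & & 4 & \\
(e) & $X$ & & $\infty$ & & & 3\\
(f) & $X,B,X^\tau$ & $\tau=\tau_B$ & $\infty$ & & & 14\\
\hline
\end{tabular}
\end{center}

Read the letters as consecutive maps $W_0\to W_1\to\cdots$ of coordinate spaces. In the {\it cyclic} rows (a)--(d) the last space is $W_0$ again. In the {\it open} rows (e), (f) it is a new space. Identify the source and the target of each rigid letter by means of that letter. There remain spaces $V_j$ and maps $h_j:V_j\to V_{j+1}$, which are the blocks of a matrix $h$ on $\bigoplus_jV_j$. The space of all these matrices is a {\it chain}. We require at least one block, and we exclude the free caps which vanish identically, namely the real or complex antisymmetric ones of size one.

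For example, take row (c) with $r=0$. If $A$ is rigid and $B$ is free, then $h=BA$. If both are free, then $h=\left(\begin{smallmatrix}0&B\\A&0\end{smallmatrix}\right)$.

The {\it shape} of a chain consists of its row, $\D$, $m$ and the kinds of its caps, taken without order. The last three columns count the shapes for a given $m$. In row (c), odd $m$ forces $f=1$, and the four choices of $(\D,\tau)$ give $4+4+4+1$ shapes. Even $m$ allows $f=0$ or $2$, with $3+3+3+1$ shapes each. In row (d) the parity of $f$ is fixed by $m$. This leaves two choices for the set of free caps and two for the sign of $B$. The totals are again 16, 28 and 17.

A chain is {\it exceptional} if one of the following holds. Both force $N\le4$.
\begin{itemize}
\item[(E1)] $r=0$, and each free cap is either real or complex antisymmetric of size two, or quaternion hermitian of size one.
\item[(E2)] $N\leq2$, every $V_j$ has complex dimension one, and there is no free cap which is real symmetric or complex symmetric.
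\end{itemize}

One remark on phases is used throughout. Conjugation by $\bigoplus_je^{i\phi_j}$ multiplies $h_j$ by $e^{i(\phi_{j+1}-\phi_j)}$. It can therefore turn any constant phases on the blocks into one common phase. So {\it multiplying the blocks by constant phases gives an equivalent space}. Likewise, if $U$ satisfies (\ref{op}) with a separate constant phase for each block, then $U$ becomes a symmetry after multiplication by a phase on each $V_j$.

\head{From an ensemble to a chain.}

\begin{proposition}\label{normal}
Every minimal ensemble is equivalent to a chain with the same $m$, whose shape depends only on the class of the ensemble.
\end{proposition}

\begin{proof}
{\it Blocks and motions.} For finite $m$ choose $p\in G_P$ with factor $\zeta$ and $p^m=1$, and let $V_j$ be its eigenspace for $\zeta^j$, $j\in\Z/m$. For $m=\infty$ let $V_j$ be the eigenspace of $L$ for $j\in\Z$. The relations of type $P$ say exactly that $h$ is {\it graded}, that is, made of blocks $h_j:V_j\to V_{j+1}$. The group $G_P$ acts on $V_j$ by a character $\chi_j$. The $\chi_j$ are all the continuous characters which are the identity on scalars, and $\chi_{j+1}/\chi_j$ is the factor.

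Place $V_j$ at the point $j$ and $h_j$ at the point $j+\frac12$ of the circle $\R/m\Z$, or of the line if $m=\infty$. Up to a scalar, conjugation by an element of type $C$ fixes $p$, and conjugation by one of type $Q$ or $K$ inverts it. Recall that $C$ and $K$ are antiunitary. It follows that $C$ and $Q$ move the spaces and blocks by reflections $x\mapsto a-x$, and $K$ by a translation $x\mapsto x+d$, with $a,d$ integers. For $m=\infty$ this is (\ref{L}). Squares lie in $G_P$, so $d=0$ or $d=m/2$.

The group $G/G_P$ acts on graded matrices, permuting the blocks by these motions, and $E$ is its fixed space. So $E$ is parametrized by one block from each orbit, subject only to the relations whose motion fixes that block.

For finite $m$, no block vanishes identically on $E$. Otherwise conjugation by phases could multiply all the other blocks by an arbitrary common phase, and $m$ would be infinite. For $m=\infty$, no block between the first and the last non-zero $V_j$ vanishes identically. Otherwise the operator equal to $1$ before that block and to $-1$ after it would commute with $E$.

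{\it The field.} Suppose $G$ contains $k$ of type $K$ with $d=0$. Its square has trivial label, so $k^2=\pm1$. We put $\D=\R$ or $\HH$ accordingly. We use only orthonormal bases of the $V_j$ in which the maps commuting with $k$ are the matrices over $\D$. The relation $khk^{-1}=\lambda h$ then says that $\lambda^{1/2}h$ is a matrix over $\D$. If there is no such $k$, put $\D=\C$.

{\it No reflections.} If there is no translation by $m/2$ either, we have reached row (a) or (e). If $k$ translates by $m/2$, choose orthonormal bases in $V_0,\dots,V_{m/2-1}$ and use their images under $k$ in the other spaces. Then $h_{j+m/2}$ is a constant phase times $h_j^*$. This is row (b).

{\it Reflections.} Cut the circle or line at the fixed points of the reflections. One reflection produces two arcs. Two distinct reflections produce four, with cuts alternately of types $Q$ and $C$; we then take as first arc one which runs from a $Q$ cut to a $C$ cut. On the line the first arc is the left one. The motions permute the arcs simply transitively. A space lying at a cut is counted in both adjacent arcs, and a block lying at a cut in neither.

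For each other arc choose an element of $G$ which carries the first arc to it. If $\D\ne\C$, choose it of type $Q$. Its commutator with $k$ lies in $G_P$, so we can multiply it by a phase on each $V_j$ to make it commute with $k$. This changes its relation and its square only by constant phases on the blocks and spaces.

Choose bases along the first arc and transport them by these operators. A space at a cut receives two bases. Up to constant phases, the blocks inside the first arc are arbitrary matrices $X_1,\dots,X_r$ over $\D$. By (\ref{op}), the blocks inside its image under an operator of type $C$, $Q$ or $K$ are $X^T$, $X^\dagger$ or $X^*$.

It remains to find the letter at a cut. Let $U$ be the reflection operator there, and let $(e_i)$ be the basis of the space $V_j$ used just before the cut. The basis used just after it is $(Ue_i)$, up to a common phase. The letter is therefore
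\[
B_{il}=\langle Ue_i,\,ye_l\rangle ,
\]
where $y=1$ if the cut is at $V_j$, and $y=h_j$ if it is at $h_j$. (The scalar product is linear on the right.) In the first case $B$ is a fixed unitary matrix, and it gives the identification of the two copies of $V_j$.

Since $U^2$ is a scalar on $V_j$, the equation $UU^{-1}=1$ in the first case, and $Uh_j^\dagger U^{-1}=\lambda h_j$ in the second, can be rewritten as
\begin{equation}\label{eps}
B^\tau=\epsilon B,\qquad
\epsilon=\chi_j(U^2)\ \text{ if }y=1,\qquad \epsilon=\lambda\chi_j(U^2)\ \text{ if }y=h_j .
\end{equation}
Here $\tau=T$ for type $C$ and $\tau=\dagger$ for type $Q$. For instance, for type $C$,
\[
\langle Ux,h_jx'\rangle=\langle h_j^\dagger Ux,x'\rangle
=\langle Ux',Uh_j^\dagger Ux\rangle=\lambda\chi_j(U^2)\,\langle Ux',h_jx\rangle .
\]
If $\tau=T$, then $\epsilon=\pm1$ because $B$ is not identically zero. If $\tau=\dagger$ and $\D=\C$, a constant phase makes $B$ hermitian. If $\D\neq\C$, the modified $U$ still gives $B^\dagger=\epsilon B$ for some constant phase $\epsilon$. Once $B$ is rescaled to be a matrix over $\D$, so is $B^\dagger$, and hence $\epsilon=\pm1$.

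Thus $B$ is a cap, rigid or free according to the position of the cut. With four arcs, the last two cuts are the images of the first two under $K$, so their letters are the complex conjugates up to phases. We have obtained row (c), (d) or (f).

{\it Dependence on the class.} The characters $\chi_j$, the motions, the sign $k^2$, and the signs (\ref{eps}) for elements of type $C$ are all computed from the group $G$ with its scalars and labels. Multiplying $E$ by a phase does not affect them. They determine the shape when $\D=\C$. When $\D\ne\C$, a cap $B^\dagger=\epsilon B$ commuting with $k$ satisfies
\[
\langle kx,Bx'\rangle=k^2\epsilon\,\langle kx',Bx\rangle .
\]
So $k^2\epsilon$ is the sign (\ref{eps}) of the type $C$ element $Uk$, and again the shape is determined.
\end{proof}

\head{From a chain to an ensemble.}
We now attach to every chain a group $G_0$ of symmetries which defines it. Start with the scalars and with $p=\bigoplus_j\zeta^j$ in the cyclic rows, or all $\bigoplus_je^{ij\theta}$ in the open rows. These impose the grading. Then take the following operators on $\bigoplus_iW_i$:
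\begin{itemize}
\item for $\D\neq\C$, the standard real or quaternionic structure (type $K$);
\item in row (b), the half turn of the word composed with complex conjugation (type $K$);
\item in rows (c), (d), (f), the reversal of the word about $B$, and in row (d) also the reversal about $A$. A reversal is composed with complex conjugation if the cap has $\tau=T$ (type $C$), and is taken as it is if $\tau=\dagger$ (type $Q$).
\end{itemize}
Each operator satisfies (\ref{op}) letter by letter, up to signs. For a rigid letter this means that it respects the identification up to sign. So it defines an operator on $\bigoplus_j V_j$, up to a sign on each $V_j$, and the remark on phases turns this into a symmetry. The resulting relations say precisely that the blocks follow the pattern of the word. Hence every chain is a unitarily implemented ensemble.

The squares and commutators of these operators are symmetries of type $P$ which are scalar on each $V_j$. No block vanishes, so they belong to the group we started with. That group is therefore the whole type $P$ part of $G_0$. Note that, for the chain produced by Proposition~\ref{normal}, $G_0$ contains the same types as $G$.

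\section{Are the chains distinct?}

A chain might have more symmetries than those used to build it, and so lie in a different class. The next proposition says exactly when this happens.

\begin{proposition}\label{full}
A non-exceptional chain is minimal and has $G=G_0$. If it is cyclic, each of its symmetries, unitary or not, is given by a scalar multiple of an element of $G_0$. An exceptional chain either is not minimal, or has a symmetry of a type absent from $G_0$.
\end{proposition}

\begin{proof}
Let $E$ be the chain and $F$ its complex span. They have the same symmetries of types $P$ and $C$. On the space defined by the relations of these two types in $G_0$, an element of type $Q$ or $K$ acts as an antilinear involution, so it selects a real form. Hence $F$ is the space of all graded matrices which satisfy the type $C$ relation of $G_0$, if there is one.

In $F$, two blocks vary independently unless the $C$ reflection exchanges them. A block not fixed by a $C$ reflection takes all values. By (\ref{eps}), a fixed block is a constant unitary matrix times an arbitrary symmetric, or an arbitrary antisymmetric, complex matrix. In every case the ranges of the values of $h_j$ span $V_{j+1}$, and their common kernel is zero.

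In these terms, (E1) says that every block is fixed and antisymmetric of size two. (E2) says that $N\le2$, that all $V_j$ are lines, and that either $G_0$ has no type $C$ or its $C$ reflection exchanges two blocks.

Suppose that $E$ is not exceptional.

\smallskip
{\it Type $P$.} Let $gh=\mu hg$ for all $h\in F$, with $\mu\neq0$. For an open chain assume that $g$ is unitary. The homogeneous components of $g$ satisfy the same equation. For a component $g_j:V_j\to V_{j+s}$ of degree $s$ it reads
\begin{equation}\label{int}
g_{j+1}h_j=\mu\,h_{j+s}\,g_j .
\end{equation}
In particular $g_j=0$ implies $g_{j+1}=0$. We claim that the components with $s\ne0$ vanish.

For an open chain $|\mu|=1$, and multiplying $g$ by an element of $G_0$ of type $P$ makes $\mu=1$. Then $g$ commutes with $F$ and $F^\dagger$, and so do its components and their adjoints. We may therefore assume $s<0$. Such a component vanishes on the first space, hence on all of them.

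For a cyclic chain, suppose that $h_j$ and $h_{j+s}$ are independent for some $j$. Setting $h_{j+s}=0$ in (\ref{int}) gives $g_{j+1}=0$, and the component vanishes all around the cycle. Otherwise $j+s\equiv a-1-j$ for all $j$. This forces $m=2$, with the two blocks exchanged. Then $h_0$ is arbitrary and $h_1=Mh_0^TM'$ for fixed invertible $M,M'$. For $h_0=vw^T$, eq.~(\ref{int}) becomes
\[
(g_1v)\,w^T=\mu\,(Mw)\,(v^TM'g_0).
\]
So $g_1v$ is a multiple of $Mw$ for every $w\neq0$. If $\dim V_0\geq2$ this gives $g_1=0$. By symmetry, $\dim V_1\geq2$ gives $g_0=0$. The remaining case falls under (E2). This proves the claim.

Now let $s=0$. Since (E1) fails, some block $h_j$ is not antisymmetric of size two. By (\ref{int}), $g_{j+1}$ preserves the range of each value of $h_j$. These ranges include all lines of $V_{j+1}$, or else all planes with $\dim V_{j+1}\geq3$. So $g_{j+1}$ is a scalar. Eq.~(\ref{int}) propagates this in both directions, and gives scalars $g_i$ with $g_{i+1}=\mu g_i$. Thus $g$ is a multiple of an element of $G_0$. Taking $\mu=1$ shows that $E$ is minimal.

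It remains to show that $E$ has no symmetry of a type absent from $G_0$.

\smallskip
{\it Type $C$.} If $G_0$ has no type $C$, then $F$ contains all graded matrices. Suppose $\sigma(h)=uh^Tu^{-1}$ equals $\lambda h$ on $F$. The map $\sigma$ sends two matrices with equal ranges to two matrices with equal kernels, and conversely. If some $\dim V_j\geq2$, then $F$ contains two rank one matrices which share their range but not their kernel, or the other way round. This is a contradiction. If all $V_j$ are lines, then $N\geq3$, and there are consecutive matrix units $e,e'\in F$ with $e'e\neq0=ee'$. Then $\sigma(e'e)=\lambda^2ee'=0$, again a contradiction.

\smallskip
{\it Types $Q$ and $K$.} If $G_0$ has neither, then $E$ is a non-zero complex space and satisfies no antilinear relation. If $G_0$ has one of them and $E$ admits the other, then $E$ admits type $C$. By the previous step $G_0$ contains type $C$, and so it contains all types.

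\smallskip
{\it Exceptional chains.} In case (E1) each block is a multiple of a fixed $2\times2$ unitary $u_j$. Choose a non-scalar unitary $g_0$ on the first space, commuting with the product of the $u_j$ around the cycle if the chain is cyclic. Then $g_{j+1}=u_jg_ju_j^{-1}$ defines a unitary which commutes with $E$.

In case (E2) with two exchanged blocks, $F$ is spanned by one off-diagonal unitary matrix, and this matrix commutes with $E$. In case (E2) without type $C$, we have $h^T=h$ if $N=1$, and $\sigma_xh^T\sigma_x=h$ if $N=2$, with $\sigma_x$ the Pauli matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a) and (b)]
The chain given by Proposition~\ref{normal} is minimal, and its $G_0$ has all the types of $G$. The symmetries exhibited above for exceptional chains are unitary, so this chain is not exceptional. Together with Proposition~\ref{full} this proves (b).

Proposition~\ref{normal} defines a map from classes to shapes. Apply its construction to a non-exceptional chain. Since $G=G_0$, we may use the standard bases, and we recover the original word up to constant phases. Every shape contains non-exceptional chains, for instance with all $n_i=4$. So the map is onto. The number of shapes equals the upper bound of Section~\ref{count}. Hence the map is a bijection and the bound is attained.
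\end{proof}

\begin{theorem}\label{inv}
Two non-exceptional chains are in the same class if and only if they have the same shape. They are equivalent if and only if they have the same row, field $\D$, sizes $n_0,\dots,n_r$, kinds of $A$ and $B$, and signatures, up to the following changes: a cyclic permutation of $n_1,\dots,n_r=n_0$ in rows (a) and (b), and the reversal of the sizes together with the exchange of $A$ and $B$ in row (c).
\end{theorem}

\begin{proof}
The first statement is the bijection just found.

An equivalence carries one group $G$ to the other. So it matches the spaces $V_j$ up to a shift of $j$, and it matches the cuts. The sizes are the dimensions over $\D$ of consecutive spaces. A signature consists of the eigenvalue multiplicities of a type $Q$ element on the space at the cut, where that element is unique up to a scalar. The only choices made in reading off these data are the starting point in rows (a), (b) and the first arc in rows (c), (d). In row (d) the two admissible arcs are exchanged by $K$ and give the same data. The other choices give the stated changes.

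Conversely, these changes amount to starting the cyclic word elsewhere. It remains to compare two rigid caps of the same size, kind and signature. They satisfy $B'=\pm v^\tau Bv$ with $v$ unitary over $\D$. This is the spectral theorem for $\tau=\dagger$, and the normal form of symmetric or antisymmetric unitary matrices for $\tau=T$. The sign is a phase on a block. The matrix $v$ is removed by a change of basis at that end of the first arc, transported to the other arcs. This only reparametrizes the adjacent $X_i$ or, if $r=0$, the other cap, which is then free.
\end{proof}

\head{Where the 38 classes sit.}
The rules of \cite{BL} amount to requiring that all factors be $\pm1$. This holds for the 16 classes with $m=1$. For $m=2$ it excludes the two rows of Section~\ref{count} which involve $\xi=i$, and leaves $28-6=22$. Altogether we recover $16+22=38$.

Six further classes thus appear already with ordinary chiral symmetry. For $m=2$, the signs (\ref{eps}) at the two cuts of a type $C$ element differ by the factor $\lambda^2$. So the six classes are the chains (c) with caps of opposite signs, both free or both rigid, over $\R$, $\C$ or $\HH$. One of them is
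\[
h=\begin{pmatrix}0&B\\A&0\end{pmatrix},\quad B^T=B,\quad A^T=-A,
\qquad uh^Tu^{-1}=ih\quad\text{for}\quad u=\begin{pmatrix}0&i\\1&0\end{pmatrix}.
\]
Its spectrum is invariant under a quarter turn. With $A$ and $B$ real, it is defined by $h^*=h$ and $uh^\dagger u^{-1}=ih$, two involutions which do not commute. As vector spaces, the two complex cases are the odd parts of the periplectic and orthosymplectic Lie superalgebras.

\section{Non-minimal and non-unitary ensembles.}

\head{Without minimality.}
For a label $\gamma=(\lambda,\#)$ write $\gamma\cdot h=\lambda^{-1}h^\#$. The next statement is the precise form of Theorem~\ref{main}(c). Its proof follows the reduction method of \cite{Dyson,HHZ}.

\begin{proposition}
Up to unitary conjugation, the unitarily implemented ensembles are exactly the spaces
\begin{equation}\label{sum}
\Big\{\ \bigoplus_\alpha\ \bigoplus_{\gamma\in\Gamma/\Gamma_\alpha}(\gamma\cdot h_\alpha)\otimes{\bf 1}_{\nu_\alpha}\ :\ h_\alpha\in E_\alpha\Big\}.
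\end{equation}
Here $\Gamma$ is a closed subgroup of $O(2)\times\Z_2$, each $\Gamma_\alpha\subset\Gamma$ has finite index, $\gamma$ runs over coset representatives, and $\nu_\alpha\ge1$. Each $E_\alpha$ is minimal or is the $1\times1$ zero space, and is defined by a group of unitarily implemented symmetries whose labels form $\Gamma_\alpha$.
\end{proposition}

\begin{proof}
Let $E$ be unitarily implemented, with groups $G$ and $\Gamma$. The unital algebra $\mathcal A$ generated by $E$ and $E^\dagger$ is unitarily conjugate to a sum $\bigoplus_iM_{N_i}(\C)\otimes{\bf 1}_{\nu_i}$. For each element of $G$, the map $\sigma(x)=ux^\#u^{-1}$ preserves $\mathcal A$ and permutes its simple summands. Between two summands it is again of the form $x\mapsto vx^\#v^{-1}$ with $v$ unitary, because $*$-isomorphisms of full matrix algebras are unitary conjugations.

The ensemble $E$ is the fixed space of the maps $\lambda^{-1}\sigma$ in $\mathcal A$. Pick one summand in each orbit $\alpha$. Let $E_\alpha$ be the fixed space of its stabilizer, and let $\Gamma_\alpha$ be the labels of that stabilizer. Elements with trivial label commute with $\mathcal A$, so the orbit is $\Gamma/\Gamma_\alpha$. An element of $E$ is given by independent choices $h_\alpha\in E_\alpha$, and its other components are their images. This is (\ref{sum}). Finally, $E_\alpha$ is the projection of $E$ to its summand, so it generates that summand as a unital $*$-algebra. It is therefore minimal, or zero of size one.

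Conversely, start from (\ref{sum}), with $1$ representing the trivial coset. Impose commutation with all unitaries $\bigoplus {\bf 1}\otimes v_{\alpha,\gamma}$. This forces the block form $\bigoplus x_{\alpha,\gamma}\otimes{\bf 1}$. For $\delta\in\Gamma$ write $\delta\gamma=\gamma'\delta'$ with $\delta'\in\Gamma_\alpha$. On $E_\alpha$ the map $h_\alpha\mapsto\delta'\cdot h_\alpha$ is a fixed unitary conjugation. Combining these conjugations with the permutation $\gamma\mapsto\gamma'$ gives a symmetry of (\ref{sum}) with label $\delta$. The relations with $\delta\in\Gamma_\alpha$ force $x_{\alpha,1}\in E_\alpha$, and the others determine the remaining blocks. So these symmetries define (\ref{sum}).
\end{proof}

\head{Without unitarity.}
We use the following standard theorem \cite[Ch.~XV]{Hochschild}. In a Lie group with finitely many components, every compact subgroup lies in a maximal one. The maximal compact subgroups meet every component, and they are conjugate under the identity component.

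\begin{proof}[Proof of Theorem~\ref{main}(d)]
The zero space is defined by $h=-h$, so let $E\neq0$. Let $\mathcal Z$ be its commutant, and let $\mathcal N$ be the complex span of all non-empty products of elements of $E$. If all these products had trace zero, the algebra $\mathcal N$ would be nilpotent. Its last non-zero power would then consist of central nilpotent elements of $\mathcal Z$, contrary to semisimplicity. So some product, of length $\ell$ say, has non-zero trace. It follows that every factor of type $P$ satisfies $\lambda^\ell=1$. The labels of all symmetries of $E$ therefore form a finite group, and in particular all factors have modulus one.

The maps $x\mapsto ux^\#u^{-1}$ coming from symmetries of $E$ form a subgroup $H$ of $PGL_N(\C)\rtimes\Z_2^2$. It contains the closed connected group $\mathcal Z^\times/\C^\times$ with finite index. Write $\mathcal Z^\times\cong\prod_iGL_{\nu_i}(\C)$, and take a maximal compact subgroup $H_c\subset H$ containing the image of $\prod_iU(\nu_i)$. This product of unitary groups spans $\mathcal Z$, and $H_c$ meets every component of $H$. So the symmetries in $H_c$ already define $E$. A conjugation by $PGL_N(\C)$ moves $H_c$ into the maximal compact subgroup $PU(N)\rtimes\Z_2^2$.
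\end{proof}

Minimality is defined in \cite{BL} by the absence of any non-trivial commuting matrix. Under that definition, both the unitarity of the symmetries and that of the changes of basis can be dropped.

\begin{corollary}
Consider non-zero ensembles with scalar commutant, defined by arbitrary relations (\ref{sym}). Up to similarity and multiplication by a phase, they are exactly the non-exceptional cyclic chains, with the invariants of Theorem~\ref{inv}.
\end{corollary}

\begin{proof}
Such an ensemble is similar to a minimal one. Some product of its elements has non-zero trace, so its chain is not open. Conversely, a non-exceptional cyclic chain has scalar commutant by Proposition~\ref{full}.

Suppose $E'=gEg^{-1}$, with $E$ and $E'$ minimal of finite order. Let $\sigma(x)=ux^\#u^{-1}$ come from the group $G$ of $E$. Then $\Ad g\circ\sigma\circ\Ad g^{-1}$ is a symmetry of $E'$, so it is unitarily implemented by Proposition~\ref{full}. Both maps thus commute with $x\mapsto x^\dagger$, which implies that $\sigma$ commutes with $\Ad(g^\dagger g)$. Put $|g|=(g^\dagger g)^{1/2}$. The map $\Ad|g|$ is a real polynomial in $\Ad(g^\dagger g)$, so it also commutes with every $\sigma$ and preserves $E$. Hence the unitary matrix $g|g|^{-1}$ conjugates $E$ to $E'$.
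\end{proof}

Some hypothesis is needed in Theorem~\ref{main}(d). Any finite-dimensional unital complex algebra, acting on itself from the left, is the commutant of the right multiplications by its units. It is therefore an ensemble. Without unitarity and without a condition on the commutant, the problem contains the classification of all finite-dimensional algebras.

\end{document}
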